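\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pperp}{\perp \!\!\!\perp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\newtheorem{example}[thm]{Example}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of the Dirac property for coprime skew-adjoint pairs of differential operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Van der Schaft and Maschke associated a Dirac structure on a finite interval with every pair of square constant-coefficient differential operators that is formally skew-adjoint and has full rank at every complex number. Its boundary variables come from a minimal factorization of a two-variable polynomial matrix. We give a short, self-contained proof of this theorem, after correcting the parametrization in its statement. One B\'ezout identity recovers the latent variable, and exponential test functions determine the boundary variables. Realizations, state maps and normal forms are not needed. The argument also covers the real line, square integrable flows and efforts on an interval, and the corresponding Lagrangian subspaces.
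\end{abstract}

\end{frontmatter}

\section{Introduction}
In a port-Hamiltonian model, conservation of power is expressed by a Dirac structure: a subspace that equals its orthogonal companion with respect to the power pairing. On a bounded spatial domain power also crosses the boundary, so this subspace has to include boundary variables. Such structures were introduced for systems of two conservation laws by \cite{JGP}, and constructed for formally skew-adjoint operators of any order on an interval by \cite{legorrec}. The main result of \cite{source}, the first proposition of their Section 4, extends the construction to relations $F(\frac{d}{dz})f+E(\frac{d}{dz})e=0$ between flows and efforts. Here the pair $F,E$ has constant coefficients, is formally skew-adjoint, and is coprime, that is, of full rank at every complex number.

The substance of that result is {\it maximality}: whatever is orthogonal to the subspace belongs to it. The derivation in \cite{source} treats the real line by means of a minimal realization of $-E^{-1}F$, an exchange of flows and efforts when this matrix is not proper, and a maximality argument quoted from the time domain. For the interval it appeals to the state maps of \cite{rapisarda}. Later, \cite{implicit} sketched the case of a single skew-adjoint operator (their Proposition 7) and developed the Lagrangian counterpart for pairs. Operator-theoretic treatments of related structures are given by \cite{bendimerad}, who allow several spatial variables, and by \cite{gernandt}, who use boundary triplets.

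The present paper proves the theorem directly. We keep the order of argument of \cite{legorrec} and \cite{implicit}, testing first in the interior and then at the boundary. For a pair of operators this scheme calls for two further facts. The first is that every solution has a latent variable, which is usually taken from the theory of controllable behaviors and the Smith form \citep{polderman}. We get it by reversing one product of square matrices. The second is that the boundary variables can be prescribed freely at both ends. In its place we test with $e^{sz}$ and let $s\to\infty$. No result of systems theory or operator theory is quoted, and there are no case distinctions.

The tools are classical, and the contribution is only that so little suffices. The matrix identity is the generalized B\'ezout identity; see \cite{kailath}. In an algebraic setting without boundary, \cite{CDK12,CDK13} already derived maximal isotropy from coprimeness, for pairs with one nondegenerate member. The two-variable calculus, including its evaluation on exponentials, is that of \cite{QDF}, and its use for defining the boundary variables is due to \cite{source}.

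\section{Preliminaries on two-variable polynomial matrices}
\label{sec:pol}
All polynomials have real coefficients, and $\partial:=\frac{d}{dz}$. Let $\Phi(\zeta,\eta)=\sum_{k,l}\Phi_{kl}\zeta^k\eta^l$ be an $m\times m$ polynomial matrix with $\Phi^\top(\eta,\zeta)=\pm\Phi(\zeta,\eta)$ and $\Phi(-s,s)=0$. By the factor theorem $\Phi=(\zeta+\eta)\Pi$ for a polynomial matrix $\Pi$, whose coefficient matrix $\widetilde\Pi=(\Pi_{kl})$ satisfies $\widetilde\Pi^\top=\pm\widetilde\Pi$. Put $n:=\rank\widetilde\Pi$. A factorization
\bq
\label{fac}
\Phi(\zeta,\eta)=(\zeta+\eta)\,Z^\top(\zeta)\,\Sigma\,Z(\eta),
\eq
with $Z(s)=\sum_k Z_ks^k$ and $\Sigma$ constant, is called {\it minimal} if $Z$ has $n$ rows. In terms of $\widetilde Z=[\,Z_0\;Z_1\;\cdots\,]$ it reads $\widetilde\Pi=\widetilde Z^\top\Sigma\widetilde Z$. Minimal factorizations exist: let the rows of $\widetilde Z$ be an orthonormal basis of the row space of $\widetilde\Pi$, and take $\Sigma=\widetilde Z\widetilde\Pi\widetilde Z^\top$.

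In any minimal factorization both $\widetilde Z$ and $\Sigma$ have rank $n$. Hence $\Sigma=\pm\Sigma^\top$ is invertible, and for $c\in\mR^n$
\bq
\label{min}
Z^\top(s)\Sigma c=0\ \mbox{ for all } s\in\mR\quad\Longrightarrow\quad c=0.
\eq
Moreover, \eqref{fac} and the product rule give
\bq
\label{product}
\sum_{k,l}(\partial^k\ell_1)^\top\Phi_{kl}\,\partial^l\ell_2=\partial\,(b_1^\top\Sigma b_2)
\eq
for smooth $\ell_1,\ell_2$ and $b_i=Z(\partial)\ell_i$.

\section{Dirac structures of operator pairs on the real line}
\label{sec:line}
Collect the flows and efforts $f,e\in\mR^m$ in one vector, and the $m\times m$ polynomial matrices $F,E$ in one matrix:
\[
w=\begin{bmatrix}f\\ e\end{bmatrix},\quad
R=\begin{bmatrix}F& E\end{bmatrix},\quad
Q=\begin{bmatrix}0&I_m\\ I_m&0\end{bmatrix}.
\]
The power pairing is $w_1^\top Qw_2=e_1^\top f_2+e_2^\top f_1$, and the relation under study is
\bq
\label{ker}
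R(\partial)w=F(\partial)f+E(\partial)e=0.
\eq
The hypotheses are those of \cite{source}:
\bq
\label{hyp}
R(-s)QR^\top(s)=0,\quad \rank R(s)=m,\quad\forall s\in\mC.
\eq
Define $M(s):=QR^\top(-s)$. By \eqref{hyp} and $Q^\top Q=I$,
\bq
\label{RM}
R(s)M(s)=0,\qquad M^\top(-s)Q=R(s).
\eq
By the second equality, integration by parts gives
\bq
\label{adjoint}
\int (M(\partial)\ell)^\top Qw\,dz=\int\ell^\top R(\partial)w\,dz
\eq
on any interval, for smooth $w,\ell$ with $\ell$ compactly supported in its interior.

We now invert $M$. Write the $m\times m$ submatrices of $R$ as $RT_j$, where the constant matrices $T_j$ select columns. By \eqref{hyp} their determinants have no common complex zero, so $\sum_ja_j\det(RT_j)=1$ for some polynomials $a_j$. With $\adj$ denoting the adjugate, put
\[
N:=\sum_ja_jT_j\adj(RT_j),\qquad L(s):=N^\top(-s)Q^\top,
\]
and $K:=N-MLN$. Then $RN=I$, and therefore $L(s)M(s)=(R(-s)N(-s))^\top=I$. Together with $RM=0$ this gives
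\[
\begin{bmatrix}L\\ R\end{bmatrix}\begin{bmatrix}M&K\end{bmatrix}
=\begin{bmatrix}I_m&0\\0&I_m\end{bmatrix}.
\]
The two factors are {\it square}, so their product in the reverse order is also the identity:
\bq
\label{bezout}
ML+KR=I_{2m}.
\eq
Substituting $\partial$ for $s$ in \eqref{bezout} and in $RM=0$ shows that, on any interval,
\bq
\label{image}
R(\partial)w=0\quad\Longleftrightarrow\quad w=M(\partial)\ell\ \mbox{ for some }\ell.
\eq
Since $LM=I$, the latent variable is unique: $\ell=L(\partial)w$. In particular it is smooth, or compactly supported, whenever $w$ is.

Thus the compactly supported smooth solutions of \eqref{ker} on $\mR$ are the functions $M(\partial)\ell$ with $\ell\in C_c^\infty(\mR,\mR^m)$. By \eqref{adjoint}, a smooth $w$ is orthogonal to all of these if and only if $R(\partial)w=0$. This proves the result on the real line.

\begin{proposition}
\label{prop:line}
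Assume \eqref{hyp}. The solutions of \eqref{ker} in $C_c^\infty(\mR,\mR^{2m})$ form a Dirac structure in that space with respect to $\int_{\mR}w_1^\top Qw_2\,dz$.
\end{proposition}

\section{Dirac structures of operator pairs on a finite interval}
\label{sec:interval}
Fix $\alpha<\beta$. By \eqref{RM}, the symmetric two-variable matrix
\bq
\label{Phi}
\Phi(\zeta,\eta):=M^\top(\zeta)QM(\eta)
\eq
satisfies $\Phi(-s,s)=0$. Take any minimal factorization \eqref{fac} of it. On the space $C^\infty([\alpha,\beta],\mR^{2m})\times\mR^n\times\mR^n$ of triples $u=(w,c_\alpha,c_\beta)$ consider the nondegenerate form
\bq
\label{form}
\begin{split}
\langle\langle u_1,u_2\rangle\rangle:={}&\int_\alpha^\beta w_1^\top Qw_2\,dz\\
&-c_{1\beta}^\top\Sigma c_{2\beta}+c_{1\alpha}^\top\Sigma c_{2\alpha}.
\end{split}
\eq
Let $\cD$ be the subspace of all triples
\[
u_\ell:=\big(M(\partial)\ell,\;b(\alpha),\;b(\beta)\big),\qquad b=Z(\partial)\ell,
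\]
with $\ell\in C^\infty([\alpha,\beta],\mR^m)$. We prove that $\cD$ equals its orthogonal companion $\cD^{\pperp}$.

{\it Isotropy.} For $w_i=M(\partial)\ell_i$ the left-hand side of \eqref{product} is $w_1^\top Qw_2$. Hence
\bq
\label{green}
\int_\alpha^\beta w_1^\top Qw_2\,dz=b_1^\top\Sigma b_2\,\Big|_\alpha^\beta,
\eq
which says that $\cD\subset\cD^{\pperp}$.

{\it Maximality.} Let $u\in\cD^{\pperp}$ have first component $w$. Pairing $u$ with the $u_\ell$ for which $\ell$ has compact support in $(\alpha,\beta)$ gives $R(\partial)w=0$, by \eqref{adjoint}. By \eqref{image} some element of $\cD$ has the same first component $w$. Subtract it from $u$. By isotropy the remainder $(0,c_\alpha,c_\beta)$ is still in $\cD^{\pperp}$. Pairing the remainder with $u_\ell$ for $\ell(z)=e^{sz}v$, with $v\in\mR^m$ arbitrary, yields
\bq
\label{exp}
Z^\top(s)\Sigma c_\beta=e^{-s(\beta-\alpha)}Z^\top(s)\Sigma c_\alpha,\quad\forall s\in\mR.
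\eq
The left-hand side is a polynomial in $s$, and the right-hand side tends to zero as $s\to+\infty$. So both sides vanish identically, and $c_\alpha=c_\beta=0$ by \eqref{min}. Hence $u\in\cD$.

In view of \eqref{image}, this completes the proof of the main theorem.

\begin{proposition}
\label{prop:main}
Let $F,E$ satisfy \eqref{hyp}, let $\alpha<\beta$, and let $Z,\Sigma$ be any minimal factorization of \eqref{Phi}. The smooth solutions of $F(\partial)f+E(\partial)e=0$ on $[\alpha,\beta]$ are exactly the pairs
\bq
\label{param}
f=E^\top(-\partial)\ell,\qquad e=F^\top(-\partial)\ell,
\eq
with $\ell$ smooth, and $\ell$ is determined by $(f,e)$. With $b=Z(\partial)\ell$, the space of all $(f,e,b(\alpha),b(\beta))$ is a Dirac structure with respect to \eqref{form}.
\end{proposition}

\begin{remark}
\label{rem:sign}
In \cite{source} the parametrization is printed as $f=F^\top(\partial)\ell$, $e=E^\top(\partial)\ell$. In general this does not solve \eqref{ker}: in the Stokes-Dirac example of that paper it gives $F(\partial)f+E(\partial)e=\ell''+\ell$. There are two ways to reconcile the formulas, and Proposition \ref{prop:main} covers both. One may keep \eqref{ker} and use \eqref{param}, as above. Or one may keep the printed parametrization, together with the printed matrix $\Phi=F(\zeta)E^\top(\eta)+E(\zeta)F^\top(\eta)$, and replace \eqref{ker} by $E(-\partial)f+F(-\partial)e=0$. This is Proposition \ref{prop:main} for the pair $(E(-s),F(-s))$, which also satisfies \eqref{hyp}.
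\end{remark}

\begin{remark}
The boundary map is taken to be minimal in \cite{source} as well, and this cannot be avoided. If \eqref{min} fails for some $c\neq0$, then $(0,0,c)$ lies in $\cD^{\pperp}$. It does not lie in $\cD$, because $w=0$ forces $\ell=0$.
\end{remark}

\begin{example}
Let $m=1$, $F(s)=s$ and $E(s)=1-s^2$. In the relation $f'+e-e''=0$ neither variable determines the other. One may take
\[
M=\begin{bmatrix}1-s^2\\-s\end{bmatrix},\quad
N=K=\begin{bmatrix}s\\1\end{bmatrix},\quad
L=\begin{bmatrix}1&-s\end{bmatrix}.
\]
Thus $\ell=f-e'$. From $\Phi=(\zeta+\eta)(\zeta\eta-1)$ we read off $\Sigma=\mathrm{diag}(-1,1)$ and $b=(\ell,\ell')=(f-e',-e)$. Equation \eqref{green} gives the power balance
\[
2\int_\alpha^\beta ef\,dz=\big(e^2-(f-e')^2\big)\Big|_\alpha^\beta.
\]
\end{example}

\subsection{Square integrable flows and efforts}
Dirac structures on an interval are often considered in $L^2$, as in \cite{legorrec}. The same proof applies once the boundary values have been given a meaning.

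Let $w\in L^2((\alpha,\beta),\mR^{2m})$ solve \eqref{ker} in the sense of distributions. Define the distributions $\ell=L(\partial)w$ and $b=Z(\partial)\ell$. By \eqref{bezout} we still have $w=M(\partial)\ell$. Substituting $\partial$ for $\eta$ in \eqref{fac} and applying the result to $\ell$ gives
\[
M^\top(\zeta)Qw=Z^\top(\zeta)\Sigma\,(\zeta b+b').
\]
Compare coefficients of the powers of $\zeta$. The matrix $\widetilde Z^\top\Sigma$ that multiplies $b'$ has a left inverse, so $b'=Ab+Bw$ for constant matrices $A,B$. Then $(e^{-Az}b)'=e^{-Az}Bw$ is in $L^2$. Hence $b$ is absolutely continuous on $[\alpha,\beta]$, and $b(\alpha),b(\beta)$ are defined.

Given two such solutions, mollify $\ell_1,\ell_2$ and apply \eqref{green} on a compact subinterval of $(\alpha,\beta)$. Mollification commutes with $\partial$, so on that subinterval the resulting $w_i$ converge in $L^2$ and the $b_i$ converge uniformly. Passing to the limit, and then letting the subinterval exhaust $(\alpha,\beta)$, we obtain \eqref{green} for the given solutions. This is isotropy. The maximality argument is unchanged, with $R(\partial)w=0$ read in the sense of distributions. We obtain the following.

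\begin{proposition}
\label{prop:L2}
Under the assumptions of Proposition \ref{prop:main}, consider the triples $(w,b(\alpha),b(\beta))$, where $w\in L^2$ is a distributional solution of \eqref{ker} and $b=Z(\partial)L(\partial)w$. They form a Dirac structure in $L^2((\alpha,\beta),\mR^{2m})\times\mR^n\times\mR^n$ with respect to \eqref{form}.
\end{proposition}

\section{Lagrangian subspaces of operator pairs}
The arguments of Sections \ref{sec:line} and \ref{sec:interval} use only two properties of $Q$, namely $Q^\top Q=I$ and $Q^\top=\pm Q$. They therefore apply equally to
\bq
\label{symp}
Q=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},\qquad w=\begin{bmatrix}x\\ e\end{bmatrix}.
\eq
Now $\Sigma$ and the form \eqref{form} are skew-symmetric, and a subspace equal to its companion is called Lagrangian.

\begin{proposition}
Let $R$ be an $m\times 2m$ polynomial matrix satisfying \eqref{hyp} with $Q$ as in \eqref{symp}, and let $M(s)=QR^\top(-s)$. The solutions of $R(\partial)w=0$ in $C_c^\infty(\mR,\mR^{2m})$ form a Lagrangian subspace with respect to $\int_{\mR}w_1^\top Qw_2\,dz$. For $\alpha<\beta$ and any minimal factorization of \eqref{Phi}, the triples $(w,b(\alpha),b(\beta))$ with $R(\partial)w=0$ and $b=Z(\partial)L(\partial)w$ form a Lagrangian subspace with respect to \eqref{form}, in the smooth as well as in the $L^2$ setting.
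\end{proposition}

The pairs $P,S$ in Section 5 of \cite{source} satisfy $P^\top(-s)S(s)=S^\top(-s)P(s)$ and $\rank\,[\,P^\top(s)\;\;S^\top(s)\,]=m$ for all $s\in\mC$. As in Remark \ref{rem:sign}, there are two consistent conventions. The choice $R(s)=[\,P^\top(s)\;\;S^\top(s)\,]$ gives the differential equation printed there. The choice $R(s)=[\,-S^\top(-s)\;\;P^\top(-s)\,]$ gives the printed parametrization $x=P(\partial)\ell$, $e=S(\partial)\ell$ and the printed factorization. Both choices satisfy \eqref{hyp}.

\section{Conclusions}
For constant-coefficient pairs satisfying \eqref{hyp} and a minimal boundary map, the Dirac property on a finite interval rests on one formula for each hypothesis. Skew-adjointness gives the power balance \eqref{green}, the rank condition gives the identity \eqref{bezout}, and minimality turns \eqref{exp} into the boundary relations. We have not treated the separate construction for effort constraints in \cite{source}, which uses other boundary variables, nor domains of higher dimension.

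\end{document}
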